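\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\GF}{GF}
\newcommand{\CB}{C_{\mathrm{BHS}}}
\newcommand{\CS}{C_{\mathrm{SHS}}}
\newcommand{\CD}{C_{\mathrm{DHS}}}

\title{Locally Repairable Regenerating Codes: Sharp Availability Thresholds for Stationary Repair with Many Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regenerating code, any $k$ of $n$ nodes recover a file, and a failed node is rebuilt from $d$ helpers. Ahmad and Wang asked when choosing the helpers improves the functional-repair tradeoff between storage and bandwidth if $r$ nodes may be temporarily unavailable. For $3\le k\le d+1$, they showed that a stationary rule, which ignores the repair history, beats blind selection when $n-r\ge d+n/(k-1)$.

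This work determines how far that condition can be relaxed when $k$ is fixed and $n^{1-\delta}\le d=o(n)$, where $\delta>0$ depends only on $k$. Stationary selection starts to beat blind selection at
$n-r\sim(k-1)\,n^{1/(k-1)}(d/(k-2))^{(k-2)/(k-1)}$.
This is the first of $k-2$ sharp thresholds, and we find the exact optimal stationary tradeoff between them. At the last one, $n-r\sim2\sqrt{nd}$, stationary selection catches up with dynamic selection. For general $3\le k\le d+1$, we decide exactly when dynamic selection beats blind selection, and we show that the original stationary condition is necessary when $n\ge d+4r-1$. Over all such $k$ and $d$, the least $n-r$ at which stationary selection can help is $(1+o(1))\log_2\log_2n$.
\end{abstract}

\section{Introduction}

\begin{table*}[t]
\caption{When helper selection outperforms BHS. Here $m=n-r$ and $3\le k\le d+1$.}
\label{tab}
\centering
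\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||l|l|l|}
\hline
Source & Class & Parameters & Result\\ \hline\hline
\cite{aw} & SHS & all & $m\ge d+n/(k-1)$ is sufficient\\ \hline
\cite{aw} & DHS & all & $m\ge d+d/(k-2)$ is necessary\\ \hline
Proposition~\ref{p:main} & SHS & $k$ fixed, $n^{1-\delta}\le d=o(n)$ & threshold $m\sim(k-1)n^{1/(k-1)}(d/(k-2))^{(k-2)/(k-1)}$\\ \hline
Proposition~\ref{p:dhs} & DHS & all & $m\ge d+d/(k-2)$ is also sufficient\\ \hline
Proposition~\ref{p:small} & SHS & $n\ge d+4r-1$ & $m\ge d+n/(k-1)$ is also necessary\\ \hline
Corollary~\ref{c:loglog} & SHS & best choice of $(k,d)$ & the least possible $m$ is $(1+o(1))\log_2\log_2n$\\ \hline
\end{tabular}
\end{table*}

Regenerating codes \cite{dimakis} trade the storage of each node against the traffic needed to replace a failed node. The original analysis lets the newcomer contact any $d$ helpers, which is called \emph{blind helper selection} (BHS). Careful selection can do better. Hollmann \cite{hollmann} bounded the possible gain for $k=n-1$, and Ahmad and Wang \cite{part1} found all parameters for which there is a gain when every surviving node can be contacted.

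In \cite{aw}, the same authors allowed $r$ nodes to be unavailable during each repair. They distinguished \emph{stationary helper selection} (SHS), which sees only the failed node and the unavailable set, from \emph{dynamic helper selection} (DHS), which also sees the past. For $(n,k,d,r)=(5,3,2,1)$ and $(5,4,2,1)$ they proved that DHS outperforms BHS while SHS does not. For general parameters they gave one necessary and one sufficient condition for outperforming BHS, shown in Table~\ref{tab}. Code constructions for their stationary scheme appear in \cite{codes}.

The two conditions are far apart when $d\ll n$. One asks for about $d$ available nodes, and the other for a $1/(k-1)$ fraction of the whole network. We know of no later work that narrows this gap. The contributions of this paper are as follows.

{\bf Contribution 1:} For fixed $k$ and $n^{1-\delta}\le d=o(n)$, we determine the entire optimal SHS tradeoff, except when $n-r$ is within a factor $1\pm o(1)$ of one of $k-2$ explicit thresholds. As $n-r$ grows, the tradeoff climbs from the BHS curve to the DHS curve through curves of Tur\'an type. The construction uses polynomials over a finite field and needs no lower bound on $d$. The converse covers every stationary rule and matches the construction, including the leading constant.

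{\bf Contribution 2:} For $3\le k\le d+1$, we show that the necessary condition of \cite{aw} is the exact answer for DHS, and that the sufficient condition is the exact answer for SHS when $n\ge d+4r-1$. This settles the four small cases left open in \cite[Corollary~1]{aw}.

{\bf Contribution 3:} We show that the converse in Contribution~1 cannot hold for all $d$. With suitably chosen $k=d+1$, about $\log_2\log_2n$ available nodes let SHS outperform BHS, and no choice with $k\le d+1$ needs asymptotically fewer.

The proofs draw on extremal combinatorics. Our cut analysis extends the clique argument of \cite{part1,aw} by Zykov's symmetrization \cite{zykov}. Our construction avoids a directed version of the orderable cliques of Richer \cite{richer}; see also \cite{ap}. Our converse uses the container method \cite{bms,st} together with random sampling, a combination used in property testing \cite{bs,gns}. We prove the simple container lemma that we need.

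Section~\ref{s:problem} sets up the problem, and Section~\ref{s:ifg} reduces it to a combinatorial one. Section~\ref{s:main} states the results. Section~\ref{s:thr} proves the thresholds, Section~\ref{s:ext} treats small $r$ and small $d$, and Section~\ref{s:con} concludes.

\section{Problem Statement}\label{s:problem}

\subsection{The Parameters of the Network}

We use the functional-repair model of \cite{aw}.

{\bf Parameters $n$, $k$, $d$, and $r$:} The nodes form the set $[n]=\{1,\dots,n\}$, and any $k$ of them must be able to recover the file. At each step one node $z$ fails, and a set $U$ of at most $r$ other nodes is unavailable. The newcomer that replaces $z$ contacts $d$ available nodes. We write
\[
m=n-r,
\]
so at least $m-1$ nodes are available. Throughout we assume
\begin{equation}\label{e:range}
3\le k\le d+1\le m\quad\text{and}\quad k\le n-1 .
\end{equation}

{\bf Parameters $\alpha$, $\beta$, and $\mathcal M$:} The file has size $\mathcal M$. Each node stores $\alpha$, and each helper sends $\beta$.

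\subsection{Classes of Helper Selection Schemes}

{\bf DHS:} The helper set may be any function of all failures and unavailable sets up to the present one.

{\bf SHS:} The helper set is an arbitrary fixed function $D(z,U)$ of the current failed node and unavailable set.

{\bf BHS:} Every set of $d$ available nodes must be usable.

\subsection{Existing Conditions}

By \cite[Proposition~3]{aw}, no DHS scheme outperforms BHS unless
\begin{equation}\label{e:nec}
k>\left\lceil\frac{m}{m-d}\right\rceil,\quad\text{that is,}\quad m\ge d+\frac{d}{k-2},
\end{equation}
and some SHS scheme outperforms BHS if
\begin{equation}\label{e:suf}
k>\left\lceil\frac{n}{m-d}\right\rceil,\quad\text{that is,}\quad m\ge d+\frac{n}{k-1}.
\end{equation}
The same paper gives complete answers for $r=0$ and for $r=1$, $d\le2$.

\section{Information Flow Graphs and Chains}\label{s:ifg}

An information flow graph (IFG) \cite{dimakis} records one repair history. Each original node and each newcomer is a \emph{storage node} $v$, represented by an edge $v_{\rm in}\to v_{\rm out}$ of capacity $\alpha$. If $u$ is a helper of $v$, there is an edge $u_{\rm out}\to v_{\rm in}$ of capacity $\beta$, and we call $u$ and $v$ \emph{adjacent}. Edges of infinite capacity lead from the source to the original nodes, and from any $k$ active nodes to a data collector.

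For a scheme $A$, let $C_A(\alpha,\beta)$ be the smallest min-cut between the source and a data collector over all IFGs of $A$. As in \cite{aw}, this is our measure of the file size that $A$ protects. It is an upper bound for every code, and the Appendix shows that linear codes attain it for integer $\alpha,\beta$. Let $\CS$ and $\CD$ be its maxima over the two classes. Put
\[
f(y)=\min\big(\alpha,(d-y)^+\beta\big).
\]
By \cite{dimakis}, $C_A\ge\CB=\sum_{i=0}^{k-1}f(i)$ for every $A$. We say that $A$ \emph{outperforms} BHS if the inequality is strict for some $(\alpha,\beta)$.

The tradeoff curves of this paper are
\begin{equation}\label{e:psi}
\Psi_j(\alpha,\beta)=\min_{k_1+\dots+k_j=k}\ \sum_{i=1}^jk_i\,f(k_1+\dots+k_{i-1}),
\end{equation}
where the $k_i$ are nonnegative integers. Since $f$ is nonincreasing, splitting a part cannot increase the sum. For $j\le k$ we may therefore take all $k_i\ge1$, and
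\[
\Psi_2\ge\Psi_3\ge\dots\ge\Psi_k=\CB .
\]
When $\alpha\ge d\beta$ we have $\Psi_j=(kd-t_j(k))\beta$, where $t_j(k)$ is the number of edges of the balanced complete $j$-partite graph on $k$ vertices. Hence these $k-1$ functions are distinct.

\begin{lemma}\label{l:turan}
If no IFG of $A$ has $j+1$ pairwise adjacent storage nodes, then $C_A\ge\Psi_j$.
\end{lemma}

\begin{IEEEproof}
In a finite cut, at least $k$ storage nodes have $v_{\rm out}$ on the collector's side. Let $V$ consist of the $k$ oldest, and let $y(v)$ count the helpers of $v$ in $V$. Each $v\in V$ contributes at least $f(y(v))$ to the cut. Let $L$ be the set of $v\in V$ with $(d-y(v))\beta<\alpha$. Let $H$ be the graph on $V$ that joins each $v\in L$ to its helpers in $V$. If $|L|=\ell$ and $H$ has $e$ edges, the cut has value at least
\begin{equation}\label{e:cut}
(k-\ell)\alpha+(\ell d-e)\beta .
\end{equation}

Give every vertex weight $1$, and consider $\sum_{uv\in H}w_uw_v$. For two nonadjacent vertices, moving all the weight of one onto the other, in the better direction, does not decrease this sum. Do this first inside the independent set $V\setminus L$ until its weight lies on one vertex. Then continue until the vertices of positive weight form a clique. The largest weight never decreases. We obtain integers $k_1,\dots,k_j\ge0$ with sum $k$ such that $k_1\ge k-\ell$ and $\sum_{i'<i}k_{i'}k_i\ge e$.

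Use these integers in \eqref{e:psi}. Bound $k-\ell$ of the terms $f(0)$ by $\alpha$, and each of the other $\ell$ terms $f(y)$ by $(d-y)\beta$. This shows that $\Psi_j$ is at most \eqref{e:cut}.
\end{IEEEproof}

\begin{definition}
Fix an SHS scheme. A set or tuple of nodes is a \emph{face} of $z$ if, for some $U$, all its members lie in $D(z,U)$. A \emph{chain of type} $(k_1,\dots,k_j)$ is a sequence of disjoint sets $V_1,\dots,V_j\subseteq[n]$ with $|V_i|=k_i$ such that $V_1\cup\dots\cup V_{i-1}$ is a face of every node in $V_i$. If all $k_i=1$, we call it a \emph{$j$-chain}.
\end{definition}

\begin{lemma}\label{l:chain}
Let $A$ be an SHS scheme.

(a) If $A$ has no $(j+1)$-chain, then $C_A\ge\Psi_j$.

(b) Let $j\le k$. If $A$ has a chain of every type $(k_1,\dots,k_j)$ with positive parts summing to $k$, then $C_A\le\Psi_j$.

In particular, $A$ outperforms BHS if and only if it has no $k$-chain.
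\end{lemma}

\begin{IEEEproof}
Pairwise adjacent storage nodes, listed from oldest to youngest, give a chain. So (a) follows from Lemma~\ref{l:turan}. For (b), fail the nodes of $V_1$, then those of $V_2$, and so on. Each time, use the set $U$ that witnesses the required face. At the end these $k$ newcomers are all active, and each one in $V_i$ has at least $k_1+\dots+k_{i-1}$ helpers among them. Cutting either the storage edge or the remaining helper edges of each gives a cut of value at most the sum in \eqref{e:psi}.
\end{IEEEproof}

The stationary scheme of \cite{aw} gives each node a fixed list of $d+r$ candidates, any $d$ of which may end up as its helpers. No scheme of this form improves on \eqref{e:suf}. Indeed, each list omits only $m-d$ nodes. If \eqref{e:suf} fails, we can pick $x_k,x_{k-1},\dots,x_1$ in turn, each on the lists of all nodes already picked, and this is a $k$-chain.

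\section{The Main Results}\label{s:main}

We address two questions. Question~1: How large must $m$ be for SHS to outperform BHS? Question~2: How large must it be for SHS to match DHS? For $j\ge2$ define
\begin{equation}\label{e:theta}
\theta_j=j\,n^{1/j}\left(\frac{d}{j-1}\right)^{(j-1)/j}.
\end{equation}
Thus $\theta_2=2\sqrt{nd}$, and $\theta_j$ has order $d(n/d)^{1/j}$.

\begin{proposition}\label{p:main}
Fix $k\ge3$ and $0<\epsilon<1$, and put $\delta=\frac14(2k)^{-k}$. There is $N_0=N_0(k,\epsilon)$ such that, whenever
\begin{equation}\label{e:dense}
n^{1-\delta}\le d\le n/N_0,
\end{equation}
the following hold for all $(\alpha,\beta)$.

(i) If $m\le(1-\epsilon)\theta_{k-1}$, then $\CS=\CB$.

(ii) If $(1+\epsilon)\theta_j\le m\le(1-\epsilon)\theta_{j-1}$ with $3\le j\le k-1$, then $\CS=\Psi_j$.

(iii) If $m\ge(1+\epsilon)\theta_2$, then $\CS=\Psi_2$.

(iv) If $m\ge2d$, then $\CD=\Psi_2$.
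\end{proposition}

In this range, which includes $d=\lambda n$ for every small constant $\lambda$ and large $n$, the answer to Question~1 is $\theta_{k-1}$. Among values $m\ge2d$, the answer to Question~2 is $2\sqrt{nd}$. The achievability part comes from the following explicit statement, which does not assume \eqref{e:dense}.

\begin{proposition}\label{p:ach}
Let $h\ge1$, let $Q$ be a prime power, and put $b=\lceil Q^{1/h}\rceil$. If
\begin{equation}\label{e:ach}
m\ge\left\lceil n/Q^h\right\rceil+(Q+hb^{h-1})(d-1)+1,
\end{equation}
then there is an SHS scheme $A$ with $C_A\ge\Psi_{h+1}$ for all $(\alpha,\beta)$.
\end{proposition}

For example, take $(n,d)=(1000,10)$. For $k=3$, condition \eqref{e:suf} allows $r\le490$, whereas $h=1$ and $Q=11$ allow $r\le800$. For $k=10$ and $\alpha=d\beta$, the same scheme protects a file of size $75\beta$, against $55\beta$ for BHS. In the range \eqref{e:dense}, where $k\ll d$, the differences between the curves are a small fraction of the file size.

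The next two propositions give exact answers for finite parameters.

\begin{proposition}\label{p:dhs}
Let $p=\lceil m/(m-d)\rceil$. Some DHS scheme $A$ has $C_A\ge\Psi_p$. Hence DHS can outperform BHS if and only if \eqref{e:nec} holds.
\end{proposition}

\begin{proposition}\label{p:small}
If $n\ge d+4r-1$, then SHS can outperform BHS if and only if \eqref{e:suf} holds.
\end{proposition}

\begin{corollary}
For all $k\ge3$ and $s\ge2$, DHS can outperform BHS and SHS cannot when
\[
(n,k,d,r)=\big((k-1)s+1,\ k,\ (k-2)s,\ 1\big).
\]
\end{corollary}

These tuples satisfy \eqref{e:nec} and $n\ge d+3$, but not \eqref{e:suf}. They include the example $(5,3,2,1)$ of \cite{aw} and its four open cases $(7,3,3,1)$, $(9,3,4,1)$, $(7,4,4,1)$, and $(11,3,5,1)$.

With few helpers the answer to Question~1 is very different.

\begin{proposition}\label{p:few}
(a) If $\log_2n\ge m+\sum_{i=1}^{k-2}\binom{m-1}{i}$, then no SHS scheme outperforms BHS.

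(b) If $k=d+1$ and $\ln n<\binom{m-1}{d}/(\mathrm{e}km^2)$, then some SHS scheme outperforms BHS.
\end{proposition}

For fixed $k=d+1\ge4$, the least sufficient $m$ is thus between $\Omega((\log n)^{1/(k-2)})$ and $O((\log n)^{1/(k-3)})$. So Proposition~\ref{p:main} needs some lower bound on $d$.

\begin{corollary}\label{c:loglog}
The least $m$ for which SHS can outperform BHS for some $(k,d)$ satisfying \eqref{e:range} is $\log_2\log_2n+O(\log\log\log n)$.
\end{corollary}

Indeed, (a) applies whenever $2^m\le\log_2n$. With $d=\lfloor(m-1)/2\rfloor$ and $m\ge5$, part (b) applies whenever $\ln n<2^{m-1}/(\mathrm{e}m^4)$.

Propositions~\ref{p:main} and~\ref{p:ach} are proved in Section~\ref{s:thr}, and Propositions~\ref{p:small} and~\ref{p:few} in Section~\ref{s:ext}. The remaining proof is short, and generalizes the clique avoidance of \cite{aw}.

\begin{IEEEproof}[Proof of Proposition~\ref{p:dhs}]
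Give each original node one of $p$ colors. At a repair, consider $m-1$ available nodes. Since $m-1<p(m-d)$, some color occurs on at most $m-d-1$ of them. The newcomer takes that color and chooses $d$ helpers of other colors. Adjacent storage nodes then always have different colors, so Lemma~\ref{l:turan} gives $C_A\ge\Psi_p$. This outperforms BHS when $k>p$. The necessity of \eqref{e:nec} is from \cite{aw}.
\end{IEEEproof}

\section{The Thresholds of Stationary Helper Selection}\label{s:thr}

\subsection{The Achievability Proof: A Polynomial Scheme}

Divide the nodes into $Q^h$ families of size at most $\lceil n/Q^h\rceil$. Index the families by the polynomials
\[
P=p_0+p_1X+\dots+p_{h-1}X^{h-1}
\]
over $\GF(Q)$, and call $a(P)=p_{h-1}$ the \emph{label} of $P$.

Since $b^h\ge Q$, we can write the field elements as distinct strings of $h$ digits in base $b$. Writing out $p_{h-2},\dots,p_0$ in this order gives a word of $h(h-1)$ digits. Cut it into $h$ consecutive \emph{segments} $\sigma_1(P),\dots,\sigma_h(P)$ of $h-1$ digits each.

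Each family $P$ colors every other family $P'$ by
\[
\chi_P(P')=\begin{cases}P'(a(P))&\text{if }a(P')\ne a(P),\\ (l,\sigma_l(P'))&\text{if }a(P')=a(P),\end{cases}
\]
where $l$ is the first index with $\sigma_l(P')\ne\sigma_l(P)$. Colors of the two kinds are regarded as different, so there are at most $Q+hb^{h-1}$ colors. The second kind is the standard coloring by first difference. Used alone, it would cost a factor of about $h$ in the number of colors. Here it accounts for only $o(Q)$ of them.

When a node of family $P$ fails, the newcomer selects $d$ available nodes outside $P$ whose families all have the same color under $\chi_P$. At least $m-\lceil n/Q^h\rceil$ available nodes lie outside $P$. By \eqref{e:ach} and the pigeonhole principle, such a selection exists. Fixing one for each $(z,U)$ gives an SHS scheme.

\subsection{The Achievability Proof: Analysis of the Scheme}

\begin{lemma}\label{l:poly}
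There are no distinct polynomials $P_1,\dots,P_{h+2}$ such that each $\chi_{P_i}$ is constant on $\{P_1,\dots,P_{i-1}\}$.
\end{lemma}

\begin{IEEEproof}
Suppose there are. Let $g$ be the largest index such that $P_1,\dots,P_g$ have the same label. For $i>g$, the color that $P_i$ gives its predecessors is of the first kind. So $a(P_i)$ differs from all earlier labels, and $P_1,\dots,P_{i-1}$ take the same value at $a(P_i)$. If $g\le2$, the nonzero polynomial $P_1-P_2$ has the $h$ distinct roots $a(P_3),\dots,a(P_{h+2})$, which is impossible. Hence $g\ge3$.

Now $P_1-P_2$ has at least $h+2-g$ roots, so its degree lies between $h+2-g$ and $h-2$. Thus $P_1$ and $P_2$ differ in one of the first $g-3$ coefficients of their words. Since $g-2\le h$, we have
\[
(g-3)h\le(g-2)(h-1).
\]
So $P_1$ and $P_2$ differ in one of their first $g-2$ segments.

For $2\le i\le g$, let $l_i$ be the index in the color that $P_i$ gives its predecessors. We have just shown that $l_2\le g-2$. For $3\le i\le g$, the polynomials $P_1,\dots,P_{i-1}$ agree in segments $1,\dots,l_i$, which forces $l_{i-1}>l_i$. Since $l_g\ge1$, we get $l_2\ge g-1$, a contradiction.
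\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p:ach}]
A face of a node in family $P$ avoids that family and has a single color under $\chi_P$. The families of an $(h+2)$-chain would therefore contradict Lemma~\ref{l:poly}. Apply Lemma~\ref{l:chain}(a).
\end{IEEEproof}

\subsection{The Converse}

We state the converse part of Proposition~\ref{p:main} separately.

\begin{proposition}\label{p:conv}
Assume \eqref{e:dense} with $N_0(k,\epsilon)$ sufficiently large, and let $2\le j\le k-1$. If $m\le(1-\epsilon)\theta_j$, then $\CS\le\Psi_{j+1}$.
\end{proposition}

A general stationary rule has no families or color classes. The next lemma supplies a substitute for the color classes.

\begin{lemma}[containers]\label{l:cont}
For every SHS scheme, node $z$, and $0<\eta<1$, there is a collection of at most $\exp(k^2\ln^2n/\eta)$ subsets of $[n]$, called containers, with the following properties.

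(i) Every helper set $D(z,U)$ lies in some container.

(ii) For every container $Y$ and every $1\le t\le k$, at most $\eta|Y|^t$ tuples in $Y^t$ are not faces of $z$.
\end{lemma}

\begin{IEEEproof}
Fix $D=D(z,U)$. We start with $Y=[n]$ and shrink it, keeping $D\subseteq Y$. For $T\in Y^i$ with $0\le i\le k$, let $p(T)$ be the probability that appending $k-i$ independent uniform elements of $Y$ to $T$ gives a non-face. Call $T$ \emph{heavy} if $p(T)>\eta(1-i/k)$.

If the empty tuple is not heavy, stop. Then (ii) holds for $t=k$. It also holds for smaller $t$, because every extension of a non-face is a non-face.

Otherwise, let $T$ be a longest heavy tuple with entries in $D$. Its length $i$ is less than $k$, since $p$ vanishes on $D^k$. The set $S=\{v\in Y:(T,v)\text{ is heavy}\}$ is disjoint from $D$, and
\[
\eta\Big(1-\frac ik\Big)<p(T)\le\frac{|S|}{|Y|}+\eta\Big(1-\frac{i+1}k\Big).
\]
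So $|S|>\eta|Y|/k$. Replace $Y$ by $Y\setminus S$ and repeat.

As $Y$ stays nonempty, there are at most $(k/\eta)\ln n$ shrinking rounds. The final $Y$ is determined by the sequence of tuples $T$, without further reference to $D$. Each round has at most $n^k$ outcomes, counting the decision to stop. The bound on the number of containers follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p:conv}]
By Lemma~\ref{l:chain}(b), it suffices to rule out an SHS scheme with no chain of some type $(k_1,\dots,k_{j+1})$, where the parts are positive and sum to $k$. Suppose we have such a scheme. Put
\[
N=n/d,\quad h=j-1,\quad\xi=\epsilon/3,\quad\eta_i=N^{-(2k)^i}.
\]
By \eqref{e:dense}, $\eta_j\ge n^{-1/4}$ and $d\ge n^{3/4}$. Also, $N$, $n$, and $d$ are as large as we wish in terms of $k$ and $\epsilon$.

\emph{Step 1: Nested sets with few chains.}
Let $\kappa_i=k_1+\dots+k_i$. An \emph{$i$-pattern} is a tuple of $\kappa_i$ distinct nodes that lists, part by part, a chain of type $(k_1,\dots,k_i)$. Let $\pi_i(X)$ be the number of $i$-patterns inside $X$, divided by $n^{\kappa_i}$.

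Set $X_j=[n]$. For $i=j,\dots,1$, let $X_{i-1}$ be a \emph{largest} subset of $X_i$ with $\pi_i(X_{i-1})\le\eta_i$. Write $n_i=|X_i|$. Since $\pi_{j+1}([n])=0$,
\begin{equation}\label{e:poor}
\pi_{i+1}(X_i)\le\eta_{i+1}\qquad(0\le i\le j).
\end{equation}
Every tuple of $k_1$ distinct nodes is a $1$-pattern. Hence $((n_0-k)^+/n)^k\le N^{-2k}$, which gives $n_0\le k+d/N\le\xi d$. Let $l$ be the least index with $n_l>\xi d$. Then $1\le l\le j$.

\emph{Step 2: A node whose containers are small at every level.}
For $1\le i\le j$, let $q_i(z)$ be the number of $i$-patterns inside $X_i$ that are faces of $z$, divided by $n^{\kappa_i}$. Let $T$ be uniform in $[n]^{\kappa_i}$. If $T$ is an $i$-pattern inside $X_i$, let $g(T)$ count the nodes of $X_i$ that have $T$ as a face. Otherwise let $g(T)=0$.

Any $k_{i+1}$ distinct nodes counted by $g(T)$ extend $T$ to an $(i+1)$-pattern. By \eqref{e:poor}, $k_{i+1}\le k$, and Jensen's inequality,
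\[
\eta_{i+1}\ge\mathbb E\Big[\Big(\frac{(g(T)-k)^+}{n}\Big)^{k}\Big]\ge\Big(\frac{(\mathbb E g(T)-k)^+}{n}\Big)^{k}.
\]
Therefore
\[
\frac1n\sum_{z\in X_i}q_i(z)=\frac{\mathbb Eg(T)}{n}\le\eta_i^2+\frac kn\le2\eta_i^2 .
\]
So at most $4\eta_in$ nodes of $X_i$ have $q_i(z)>\eta_i/2$. Over all $i$, this excludes at most $4k\eta_1n\le\xi d<n_l$ nodes. We can thus fix $z\in X_l$ with $q_i(z)\le\eta_i/2$ for all $l\le i\le j$.

Apply Lemma~\ref{l:cont} to $z$ with $\eta=\eta_j/2$, and let $Y$ be any container. Counting faces and non-faces separately gives $\pi_i(Y\cap X_i)\le q_i(z)+\eta\le\eta_i$. By the maximality of $X_{i-1}$,
\begin{equation}\label{e:key}
|Y\cap X_i|\le n_{i-1}\qquad(l\le i\le j).
\end{equation}
In particular, every helper set of $z$ has at most $n_{l-1}\le\xi d$ nodes in $X_l$. If $n_l\ge m$, we could make all nodes outside $X_l$ unavailable and leave $z$ without a helper set. Hence $n_l<m$, and so $l<j$.

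\emph{Step 3: One level grows quickly.}
Put $R=(n/n_l)^{1/h}$. The ratios $n_i/n_{i-1}$ with $l<i\le j$ have product $R^h>1$, and there are at most $h$ of them. Fix $i>l$ with $n_i\ge Rn_{i-1}$.

Since $\xi d<n_l<m\le jdN^{1/j}$, for large $N$ we have $R\ge1/\xi$ and
\begin{equation}\label{e:room}
n_i\ge Rn_l\ge\xi dN^{1/h}\ge m .
\end{equation}
The inequality of arithmetic and geometric means gives
\[
n_l+dR=n_l+h\cdot\frac{dR}{h}\ge j\Big(n_l\Big(\frac{dR}h\Big)^h\Big)^{1/j}=\theta_j .
\]
Together with $m\le(1-3\xi)\theta_j$ and $R\ge1/\xi$, this yields
\begin{equation}\label{e:w}
m-n_l\le(1-3\xi)dR\le(1-2\xi)d(R-1).
\end{equation}

\emph{Step 4: An available set containing no helper set.}
By \eqref{e:room}, we can choose a uniformly random set $W$ of $m-n_l$ nodes of $X_i\setminus X_l$. The latter set has at least $(R-1)n_{i-1}$ nodes. By \eqref{e:key} and \eqref{e:w}, each container $Y$ satisfies $\mathbb E|W\cap Y|\le(1-2\xi)d$.

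A hypergeometric variable with mean $\mu$ is at least $\mu+t$ with probability at most $\exp(-t^2/(2\mu+2t/3))$ \cite[Theorems~2.1 and~2.10]{jlr}. Hence
\[
\Pr\big[\,|W\cap Y|\ge(1-\xi)d\,\big]\le\exp(-\xi^2d/2).
\]
There are at most $\exp(2k^2n^{1/4}\ln^2n)$ containers, and $d\ge n^{3/4}$. So some $W$ has $|W\cap Y|<(1-\xi)d$ for every container $Y$.

Let $z$ fail while exactly the $m-1$ nodes of $(X_l\setminus\{z\})\cup W$ are available. Every container holds fewer than $\xi d+(1-\xi)d=d$ of them. This contradicts Lemma~\ref{l:cont}(i).
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{p:main}}

Let $N=n/d$. We first show that $\CD\le\Psi_2$. Fix a DHS scheme and positive integers with $k_1+k_2=k$. Repair every node once. Then fail, once each, the nodes of a set $Z$ of size $\lfloor d/2\rfloor$. Each of them has at least $d/2$ helpers outside $Z$, and these helpers stay active.

A random $k_1$-subset of $[n]$ lies among those helpers of a given node with probability at least $((d/2-k)/n)^k\ge(3N)^{-k}$. By \eqref{e:dense}, $|Z|(3N)^{-k}\ge k$. So some $k_1$ nodes outside $Z$ are all helpers of $k_2$ nodes of $Z$. These $k$ nodes have a cut of value at most $k_1f(0)+k_2f(k_1)$. Thus $\CS\le\CD\le\Psi_2$, and (iv) follows from Proposition~\ref{p:dhs}.

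Next let $2\le j\le k-1$ and $h=j-1$. By the prime number theorem, there is a prime $Q=(1+o(1))(hN)^{1/j}$ as $N\to\infty$. Since $hb^{h-1}=o(Q)$, the right side of \eqref{e:ach} is at most
\[
(1+o(1))\big(n/Q^h+Qd\big)=(1+o(1))\theta_j .
\]
So $m\ge(1+\epsilon)\theta_j$ implies $\CS\ge\Psi_j$ when $N_0$ is large. With $\CS\le\Psi_2$ this gives (iii), and with Proposition~\ref{p:conv} it gives (ii). Part (i) is Proposition~\ref{p:conv} for $j=k-1$. \hfill$\blacksquare$

\section{When Can SHS Outperform BHS for Small $r$ or Small $d$?}\label{s:ext}

\subsection{Proof of Proposition~\ref{p:small}}

Sufficiency is from \cite{aw}. So is necessity for $r=0$, where \eqref{e:nec} and \eqref{e:suf} coincide. Let $r\ge1$ and $s=m-d\ge3r-1$. Suppose that \eqref{e:suf} fails, so $n>(k-1)s$, and that some SHS scheme has no $k$-chain.

For $|U|=r$, put $E(x,U)=[n]\setminus D(x,U)$. This set has $s+r$ nodes and contains $x$ and $U$. A \emph{run} is a sequence $(x_1,U_1),\dots,(x_t,U_t)$ in which each $x_i$ lies outside the sets $E$ of all earlier pairs. It \emph{covers} the union of its sets $E$. We use two facts.

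First, if a run leaves $x$ uncovered, then $x,x_t,\dots,x_1$ is a chain. So every run of length $k-1$ covers $[n]$.

Second, a nonempty run that leaves $x$ uncovered can be extended by a pair $(x,U)$ with $U$ already covered. This covers at most $s$ new nodes.

By the second fact, some run of length $k-2$ covers at most $(k-2)s+r$ nodes. Its uncovered set $W$ has $|W|\ge s-r+1\ge2r$. By the first fact,
\begin{equation}\label{e:W}
W\subseteq E(x,U)\quad\text{for all }x\in W\text{ and all }U .
\end{equation}

We now find a run of length two whose sets $E$ share at least $2r$ nodes. Take $x\in W$, any $U$, a node $x'\notin E(x,U)$, and an $r$-set $U'\subseteq W$. Put $E'=E(x',U')$.

\emph{Case 1:} $W\subseteq E'$. Then the two sets of the run $(x,U),(x',U')$ both contain $W$.

\emph{Case 2:} There is $x''\in W\setminus E'$. Choose an $r$-set $U''\subseteq E'\setminus U'$, which is possible as $s\ge r$. By \eqref{e:W}, the two sets of the run $(x',U'),(x'',U'')$ both contain $U'\cup U''$.

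In either case the run covers at most $2s$ nodes. By the second fact, it extends to a run of length $k-1$ that covers at most $(k-1)s<n$ nodes. This contradicts the first fact, and Lemma~\ref{l:chain} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{p:few}}

(a) We use the method of Erd\H{o}s and Rado \cite{er}. Set $Z_0=[n]$. For $i=1,\dots,m-1$, pick $w_i\in Z_{i-1}$. Consider the subsets of $\{w_1,\dots,w_i\}$ that contain $w_i$ and have size at most $k-2$, and let $c_i$ be their number. Classify the nodes of $Z_{i-1}\setminus\{w_i\}$ by which of these subsets are their faces. Let $Z_i$ be a largest class.

As long as $|Z_{i-1}|\ge2$, we have $|Z_i|\ge2^{-c_i-1}|Z_{i-1}|$. Since $\sum_ic_i=\sum_{t=1}^{k-2}\binom{m-1}{t}$, the hypothesis keeps every $|Z_i|\ge2$.

Let $z\in Z_{m-1}$ fail with exactly $w_1,\dots,w_{m-1}$ available. Choose $k-1$ of its helpers, say $w_{i_1},\dots,w_{i_{k-1}}$ with increasing indices. For $t\le k-2$, the set $\{w_{i_1},\dots,w_{i_t}\}$ is a face of $z$. Both $z$ and $w_{i_{t+1}}$ lie in $Z_{i_t}$, so it is also a face of $w_{i_{t+1}}$. Hence $w_{i_1},\dots,w_{i_{k-1}},z$ is a $k$-chain, and Lemma~\ref{l:chain} applies.

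(b) Mark each $d$-subset of $[n]$ independently with probability $1/k$. Call a $d$-set $D\not\ni z$ \emph{admissible} for $z$ if $D$ is marked and no other $d$-subset of $D\cup\{z\}$ is. This has probability $\frac1k(1-\frac1k)^{k-1}\ge\frac1{\mathrm{e}k}$.

Fix $z$ and a set $W$ of $m-1$ other nodes, and number $W$ by the residues modulo $m-1$. As in \cite{gs}, at least $\binom{m-1}d/m$ of the $d$-subsets of $W$ have the same sum, and any two of these share at most $d-2$ nodes. Their admissibility events involve disjoint sets of marks, so they are independent. Hence $W$ contains no admissible set with probability at most
\[
\exp\Big(-\binom{m-1}{d}\Big/(\mathrm{e}km)\Big)<n^{-m}.
\]
There are at most $n^m$ pairs $(z,W)$. For some marking, therefore, an SHS scheme can always select an admissible set.

Suppose $x_1,\dots,x_{d+1}$ is a chain of this scheme, and let $S=\{x_1,\dots,x_d\}$. Then $S$ is a helper set of $x_{d+1}$, so it is marked. But $S\setminus\{x_d\}$ lies in a set admissible for $x_d$, so $S$ is unmarked. Thus there is no $k$-chain, and Lemma~\ref{l:chain} applies. \hfill$\blacksquare$

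\section{Conclusion}\label{s:con}

For fixed $k$ and $n^{1-\delta}\le d=o(n)$, the best stationary scheme passes from the blind tradeoff to the dynamic one at the thresholds $\theta_{k-1},\dots,\theta_2$. Each threshold is of order $d(n/d)^{1/j}$, far below the linear number of available nodes that fixed candidate lists require. For $3\le k\le d+1$, the parameters that gain from some form of helper selection are exactly those satisfying \eqref{e:nec}.

We have not determined the tradeoff within a factor $1\pm o(1)$ of a threshold. The stationary thresholds also remain open for values of $d$ between those of Propositions~\ref{p:few} and~\ref{p:main}. Our constructions use functional repair, and we do not know whether exact repair reaches the same thresholds.

\appendix[From Min-Cuts to Codes]

Let $\alpha$, $\beta$, and $\mathcal M\le C_A(\alpha,\beta)$ be positive integers. We show that one finite field supports a linear code for $A$ over arbitrarily many repairs. The argument is the standard one of \cite{jaggi,wu}.

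Form a directed graph on packets. The $\mathcal M$ source packets point to all initially stored packets. The $\alpha$ packets of a helper point to the $\beta$ packets it sends. The $d\beta$ received packets point to the $\alpha$ packets of the newcomer. Create the packets one at a time. A source packet is \emph{live} during initialization, a sent packet during its repair, and a stored packet until its node fails. At most $K=\mathcal M+n\alpha+d\beta$ packets are live at once.

Call a set of packets \emph{linked} if vertex-disjoint paths lead from source packets to all its members. We maintain that every linked set of live packets has linearly independent coding vectors. This holds initially with unit vectors.

When a packet $x$ is created, consider a linked live set $S\cup\{x\}$ with $x\notin S$. If $x'$ precedes $x$ on its path, then $x'\notin S$ and $S\cup\{x'\}$ is linked and live. So the span of $S$ meets the span of the inputs of $x$ in a proper subspace of the latter. There are at most $2^K$ sets $S$. Over a field with more than $2^K$ elements, some combination of the inputs avoids all these subspaces, and we assign it to $x$.

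Finally, an integral flow of value $\mathcal M$ to a data collector gives a linked set of $\mathcal M$ packets stored on its $k$ nodes. These packets determine the file.

\end{document}
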